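\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\Dom}{{\rm Dom}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\ZD}{\;{\rm d}}
\newcommand{\zProof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\zdia}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}

\title{The cheap control limit of a regulator problem for the wave equation with high internal damping: an exact law for systems with rational memory controlled on the whole boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $v''=\Delta v+\Delta v'$ in a smooth bounded domain of $\mathbb R^n$, with square integrable Dirichlet controls on the whole boundary and with the cost $\int_\tau^T\|v\|^2+\epsilon^2\int_0^T\|u\|^2$, $0<\tau<T$. We prove that, as $\epsilon\to0$, the optimal cost of the worst initial condition of unit energy is equivalent to
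\[
\tfrac98\left(e^{-2\tau}-e^{-2T}\right)R^2\left(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)^2,
\]
where $R$ is the inradius of the domain.

This is an instance of a law for the equations $a(\partial_t)v=b(\partial_t)\Delta v$, where $a,b$ are coprime monic polynomials, $N=\deg b\ge1$ and $0\le \deg a-N\le2$. The class contains heat equations whose memory kernel is a finite sum of exponentials and the Moore--Gibson--Thompson equation. When $\deg a=N+2$ we assume that the wave equation is exactly controllable in a time less than $\tau$. For suitable Sobolev classes of data, approximate controllability to rest up to the spatial frequency $\Lambda$ costs $\exp[(1+o(1))\frac{N+2}{2}R\Lambda\log\Lambda]$. For controls on an arbitrary open part of the boundary we obtain the order $\Lambda\log\Lambda$ of the exponent, but not the exact constant.
\end{abstract}

\medskip
\textbf{2020 Mathematics Subject Classification.} Primary 49N10, 93B05. Secondary 45K05, 35L35.

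\section{Introduction}

Let $\Omega\subseteq\mathbb R^n$ be a bounded connected open set with $C^\infty$ boundary, let $\Gamma$ be a nonempty open subset of $\partial\Omega$ and let $0<\tau<T$. Our subject is the limit $\epsilon\to0^+$ in the following regulator problem. The system is
\begin{subequations}
\begin{equation}\label{eq:sys}
a(\partial_t)v=b(\partial_t)\Delta v\quad\mbox{in $\Omega\times(0,T)$}\,,\qquad
\left\{\begin{array}{ll} v=u&\mbox{on $\Gamma$}\\ v=0&\mbox{on $\partial\Omega\setminus\Gamma$,}\end{array}\right.
\end{equation}
where $a$ and $b$ are polynomials. The functional to be minimized over $u\in L^2(0,T;U)$ is
\begin{equation}\label{eq:cost}
J_\epsilon=\int_\tau^T\|v(t)\|_H^2\ZD t+\epsilon^2\int_0^T\|u(t)\|_U^2\ZD t\,,\qquad H=L^2(\Omega)\,,\quad U=L^2(\Gamma)\,.
\end{equation}
\end{subequations}
The choice $a(\lambda)=\lambda^2$, $b(\lambda)=\lambda+1$ gives the wave equation with high internal damping. For this equation, with $\tau=0$ and $\epsilon=1$, Pandolfi~\cite{P25} constructs the optimal feedback by rewriting the system as a heat equation with persistent memory. He also conjectures that the same point of view applies to other memory kernels and to the Moore--Gibson--Thompson (MGT) equation.

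We ask how well the optimal regulator can perform. The functional~(\ref{eq:cost}) gives the controller a time $\tau$ to bring the system to rest and then measures the motion which is left. Let $W(\epsilon)$ be the supremum of $\min_uJ_\epsilon$ over a unit ball of initial conditions, i.e.\ the norm of the Riccati operator at time $0$. For the heat equation, null controllability gives $W(\epsilon)=O(\epsilon^2)$. Memory is known to obstruct controllability to rest~\cite{IP,RR}, and we compute the size of the obstruction. Previous work and the ideas we borrow are discussed in Sect.~\ref{sec:comp}.

For the equation of~\cite{P25} our result reads as follows.

\begin{Theorem}\label{teo:KV}
Let $\Gamma=\partial\Omega$ and let $R$ be the radius of the largest ball contained in $\Omega$. Consider $v''=\Delta v+\Delta v'$ with the initial conditions $(v_0,v_1)\in H^1_0(\Omega)\times L^2(\Omega)$ such that $\|\nabla v_0\|^2+\|v_1\|^2\le1$. Then
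\[
W(\epsilon)\sim\frac98\left(e^{-2\tau}-e^{-2T}\right)R^2\left(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)^2\qquad(\epsilon\to0^+)\,.
\]
\end{Theorem}

The general statement is Theorem~\ref{teo:main}, and Corollary~\ref{cor:cost} restates it as the cost of approximate controllability. When $\Gamma=\partial\Omega$, the shape of the domain enters the leading term only through $R$. The size of the memory enters through the factor $N+2$, where $N=\deg b$ is the number of relaxation modes at each point of the body.

\subsection{Summary of the results}

The proof is organized around an integer $K$, which is eventually chosen so that $K^{(N+2)K}\approx1/\epsilon$.

\subsubsection*{Step 1: polyharmonic data can be brought almost to rest}
In Sect.~\ref{sec:steer} we consider data $h$ with $\Delta^Kh=0$. We construct a control which leaves a superexponentially small residual and whose norm exceeds the size of $h$ by a factor of about $K^{NK}$.

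\subsubsection*{Step 2: low frequencies are almost polyharmonic}
In Sect.~\ref{sec:approx} we approximate, with exponentially small error, the data whose frequencies are below $2K/\varrho$ by such functions $h$ of size about $K^{2K}$. When $\Gamma=\partial\Omega$ this works for every $\varrho>R$.

\subsubsection*{Step 3: there are data on which the control has no effect}
For every $\varrho<R$, Sect.~\ref{sec:lower} produces data of frequency $2K/\varrho$ whose slow relaxation cannot be reduced by controls of norm $K^{(N+2-\delta)K}$.

\subsubsection*{Step 4: the two thresholds are compared}
This is done in Sect.~\ref{sec:proof} and gives the asymptotics of $W(\epsilon)$.

\section{The solutions of~(\ref{eq:sys}) and the statement of the main result}

We use complex spaces. All the coefficients are real, so this does not change $W(\epsilon)$. The letters $C$ (large) and $\eta$ (small) denote positive constants which can change from line to line. They can depend on the problem and on fixed parameters such as $\delta$ and $\varrho$, but not on $K$, $\epsilon$, $\mu$, the data or the control.

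We let $A=-\Delta$, $\Dom A=H^2(\Omega)\cap H^1_0(\Omega)$; the sign is opposite to that in~\cite{P25}. The letter $\mu$ denotes an eigenvalue of $A$, and $E_\Lambda$ is the orthogonal projection on the eigenspaces with $\mu\le\Lambda^2$. The operator $D\in\mathcal L(U,H)$ gives the harmonic function which equals $u$ on $\Gamma$ and zero on the rest of the boundary. By Green's formula,
\begin{equation}\label{eq:green}
D^*A\phi=-\partial_\nu\phi|_\Gamma\,,\qquad\phi\in\Dom A\,.
\end{equation}
We introduce $X=\Dom A\oplus DU$. For $h=\phi+Dg\in X$ we put $\gamma_0h=g$, and we have $\Delta h=-A\phi$. The norm $\|h\|_X=\|\Delta h\|_H+\|\gamma_0h\|_U$ makes $X$ a Banach space continuously embedded in $H$.

\begin{Assumption}\label{ass:eq}{\rm
The polynomials $a$ and $b$ are real, monic and coprime, with
\[
N=\deg b\ge1\,,\qquad d=\deg a-N\in\{0,1,2\}\,.
\]
If $d=2$, the equation $y''=\Delta y$ is exactly controllable in $L^2(\Omega)\times H^{-1}(\Omega)$, by square integrable Dirichlet controls on $\Gamma$, in some time less than $\tau$.}
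\end{Assumption}
When $\Gamma=\partial\Omega$, the last condition holds if $\Omega$ is contained in a ball of diameter less than $\tau$, see~\cite{K}. No condition on $\tau$ or $\Gamma$ is imposed when $d\le1$.

\subsection{The definition of the solutions}

A hat denotes the Laplace transform in time and the symbol $\oint$ includes the factor $1/(2\pi i)$. We put $\psi=a/b$ and we fix a circle $\cS=\{|\lambda|=\lambda_*\}$, $\lambda_*\ge1$, which surrounds the zeros of $ab$. For a polynomial $c$, we denote by $|c|$ the sum of the norms of its coefficients. If $c$ is scalar we put
\[
r_c(t)=\oint_\cS e^{\lambda t}\,\frac{c(\lambda)}{b(\lambda)}\ZD\lambda\,.
\]
The function $r_c$ solves $b(\partial_t)r_c=0$, and it is zero only if $b$ divides $c$.

In the Laplace transform of~(\ref{eq:sys}), the initial conditions are collected in a polynomial $F(\lambda)$ of degree less than $\deg a$, which we call the \emph{datum:}
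\[
(a-b\Delta)\hat v=F\,,\qquad\gamma_0\hat v=\hat u\,.
\]
Accordingly, when the coefficients of $F$ are in $H$ and $u$ is extended by zero, the solution $v$ is defined by
\begin{equation}\label{eq:sol}
\hat v=(a+bA)^{-1}F+A(\psi+A)^{-1}D\hat u\qquad(\re\lambda\ \mbox{large})\,.
\end{equation}
For $v''=\Delta v+\Delta v'$ this is the Laplace transform of the equation with memory used in~\cite{P25}. If $c$ is a scalar polynomial with $\deg c<\deg a$, we denote by $z_c(t,\mu)$ the inverse Laplace transform of $c/(a+\mu b)$.

\begin{Lemma}\label{lem:wp}
The following properties hold.
\begin{enumerate}
\item For large $\mu$ we have $z_c=z_c^0+z_c^1$, where
\[
z^0_c=\oint_\cS \frac{e^{\lambda t}c}{a+\mu b}\ZD\lambda\,,\qquad z^1_c=\sum_{j=1}^d\beta_je^{\lambda_jt}\,,\qquad|\beta_j|\le C|c(\lambda_j)|\,|\lambda_j|^{1-N-d}\,.
\]
Here $\lambda_1=-\mu+O(1)$ if $d=1$, and $\lambda_{1,2}=\pm i\sqrt\mu+O(1)$ if $d=2$. Moreover $|\mu z^0_c-r_c|\le C|c|/\mu$ on $[0,T]$.
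\item We have $\|v\|_{L^2(0,T;H)}\le C\left(|F|+\|u\|_{L^2(0,T;U)}\right)$.
\item Let $w\in C([0,\infty);X)$ be exponentially bounded and let $(a-b\Delta)\hat w=F$. Let $v$ have the datum $F$ and the control equal to $\gamma_0w$ on $(0,\tau)$ and to zero afterwards. Then $\|v-w\|_{L^2(0,T;H)}\le C\|\gamma_0w\|_{L^2(\tau,T;U)}$.
\end{enumerate}
\end{Lemma}
\zProof
By Rouch\'e's theorem, $a+\mu b$ has $N$ zeros inside $\cS$ when $\mu$ is large. If $d\ge1$ then $\psi=\kappa^d$ near infinity, with $\kappa=\lambda+O(1)$ holomorphic. This locates the other $d$ zeros, at which $(a+\mu b)'=b\psi'$. Statement~1 follows by computing residues, and it implies $|z_c|\le C|c|$ on $[0,T]$ for every $\mu$.

The function $A(\psi+A)^{-1}D$ is bounded in a right half plane. For $d\le1$ this is because $\re\psi\ge0$ there. For $d=2$ it is because $A(\kappa^2+A)^{-1}D$ is the transfer function of the wave equation with Dirichlet input. This is bounded for $\re\kappa\ge1$, since $L^2$ Dirichlet data produce waves in $C([0,T];L^2\times H^{-1})$, see~\cite{LLT}. So, the control acts through a causal operator which is bounded from $L^2(0,T;U)$ to $L^2(0,T;H)$. This gives statement~2. It gives statement~3 too, because $\hat w$ satisfies~(\ref{eq:sol}) with $u=\gamma_0w$.\zdia

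\subsection{The initial data and the main theorem}

The next assumption specifies the unit ball of initial conditions in a way which covers all our examples.

\begin{Assumption}\label{ass:data}{\rm
The data are $F(\lambda)=\sum_{i=1}^pc_i(\lambda,A)f_i$ with $f=(f_1,\dots,f_p)\in H^p$. Each $c_i(\cdot,\mu)$ is a real polynomial of degree less than $\deg a$, and:
\begin{enumerate}
\item there is $s>0$ such that $\mu^{s/2-1}c_i(\cdot,\mu)\to c_i^\infty$ as $\mu\to\infty$, and $b$ does not divide all the polynomials $c_i^\infty$;
\item if $d=2$, then $|c_i(\lambda,\mu)|\le C\mu^{(N+1)/2-\eta}$ for $|\lambda|\le2\sqrt\mu$.
\end{enumerate}}
\end{Assumption}
The free evolution is defined mode by mode. Lemma~\ref{lem:wp} gives
\begin{equation}\label{eq:tail}
|z_{c_i(\cdot,\mu)}(t,\mu)|\le C\mu^{-\eta}\,,\qquad\tau\le t\le T\,.
\end{equation}
So, $J_\epsilon$ is finite and, being strictly convex and coercive in $u$, it has a unique minimizer. We define
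\begin{gather*}
W(\epsilon)=\sup_{\|f\|\le1}\min_uJ_\epsilon\,,\qquad
\sigma=\max_{\theta\in\mathbb C^p,\ |\theta|=1}\Big\|\sum_i\theta_ir_{c_i^\infty}\Big\|_{L^2(\tau,T)}>0\,,\\
R=\sup_{x\in\Omega}{\rm dist}_\Omega(x,\Gamma)\,,\qquad K_\epsilon=\frac{\log(1/\epsilon)}{(N+2)\log\log(1/\epsilon)}\,.
\end{gather*}
Here ${\rm dist}_\Omega$ is the infimum of the lengths of paths in $\overline\Omega$. When $\Gamma=\partial\Omega$, $R$ is the inradius.

\begin{Theorem}\label{teo:main}
Let Assumptions~\ref{ass:eq} and~\ref{ass:data} hold. There is a finite number $R^*$, which depends only on $\Omega$ and $\Gamma$, such that
\begin{equation}\label{eq:main}
\sigma\left(\frac R2\right)^s\le\liminf_{\epsilon\to0^+}K_\epsilon^s\sqrt{W(\epsilon)}\le\limsup_{\epsilon\to0^+}K_\epsilon^s\sqrt{W(\epsilon)}\le\sigma\left(\frac{R^*}2\right)^s.
\end{equation}
If $\Gamma=\partial\Omega$ we can take $R^*=R$, so that
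\[
\sqrt{W(\epsilon)}\sim\sigma\left(\frac{(N+2)R}{2}\cdot\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)^s.
\]
The same statements hold if the controls are required to vanish on $(\tau,T)$.
\end{Theorem}

Let $\mathcal C(\Lambda)$ be the infimum of the numbers $M$ with the following property: for every $\|f\|\le1$ there is a control of norm at most $M$ such that $\|v\|_{L^2(\tau,T;H)}\le\sigma\Lambda^{-s}$. This tolerance is asymptotically the slow motion left by the worst data of frequency $\Lambda$.

\begin{Corollary}\label{cor:cost}
Under the same assumptions, the lower and the upper limits of $\log\mathcal C(\Lambda)/(\Lambda\log\Lambda)$ as $\Lambda\to\infty$ belong to $\left[\frac{N+2}2R,\frac{N+2}2R^*\right]$. In particular, if $\Gamma=\partial\Omega$,
\[
\log\mathcal C(\Lambda)\sim\frac{N+2}{2}\,R\,\Lambda\log\Lambda\,.
\]
\end{Corollary}

\begin{Remark}\label{rem:ex}{\rm
We list the main examples. In the last three, $M(t)=\sum_jm_je^{-\alpha_jt}$ or the coefficients $\alpha_j$ describe the memory. The $m_j$ are positive, the $\alpha_j$ are positive and distinct, and $q_M(\lambda)=\prod_j(\lambda+\alpha_j)$.
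\begin{itemize}
\item $v''=\Delta v+\Delta v'$. Here $N=d=1$, $F=(\lambda+A)v_0+v_1$ and $f=(A^{1/2}v_0,v_1)$. We find $s=1$, $c_1^\infty=1$, $c_2^\infty=0$ and $\sigma^2=(e^{-2\tau}-e^{-2T})/2$. So, Theorem~\ref{teo:KV} is a special case of Theorem~\ref{teo:main}.
\item The pseudoparabolic equation $v'=\Delta v+\Delta v'$. Here $N=1$, $d=0$, $F=(I+A)v_0$ and $f=A^{1/2}v_0$. The values of $s$ and $\sigma$ are those of the first example.
\item The Coleman--Gurtin equation $v'=\Delta v+M*\Delta v$, with $N$ exponentials in $M$. Here $a=\lambda q_M$, $b=(1+\hat M)q_M$, $d=1$, $F=q_Mv_0$, $f=v_0$ and $s=2$. The number $\sigma$ is the $L^2(\tau,T)$-norm of the resolvent kernel of $M$.
\item The Gurtin--Pipkin equation $v'=M*\Delta v$, with $N+1\ge2$ exponentials and $M(0)=1$. Here $a=\lambda q_M$, $b=\hat Mq_M$, $d=2$, $F=q_Mv_0$, $f=A^{1/2}v_0$ and $s=3$.
\item The MGT equation $v'''+\alpha_1v''=\Delta v'+\alpha_2\Delta v$. Here $N=1$, $d=2$,
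\[
F=(\lambda^2+\alpha_1\lambda+A)v_0+(\lambda+\alpha_1)v_1+v_2\,,\qquad f=(A^{1/2}v_0,A^{1/2}v_1,v_2)\,.
\]
We find $s=1$ and $\sigma=\|e^{-\alpha_2t}\|_{L^2(\tau,T)}$.
\end{itemize}
In the two examples with $d=2$, the second condition in Assumption~\ref{ass:data} holds with $\eta=1/2$.\zdia}
\end{Remark}

\section{The control of polyharmonic data}\label{sec:steer}

\subsection{An entire right inverse of $\zeta-\Delta$}

We use the following known result. For $0<t_0\le1$, every $f\in H$ can be steered to zero at time $t_0$, along the heat equation, by a Dirichlet control on $\Gamma$ of norm at most $Ce^{C/t_0}\|f\|$. This follows from the result for distributed controls in~\cite{FI,FZ} by extending $\Omega$ across $\Gamma$. Here and for the wave equation we choose the control of minimal norm, which is a linear function of the data.

\begin{Lemma}\label{lem:R}
There is $\ell\in(0,\tau/2)$ with the following property. For every large integer $K$ there is an entire function $\cR_K(\zeta)=\sum_jS_j\zeta^j$, with values in $\mathcal L(H,X)$, such that $(\zeta-\Delta)\cR_K(\zeta)=I$ and
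\begin{equation}\label{eq:R}
\|S_j\|\le C^KK^{-2j}\,,\qquad\|\cR_K(\psi(\lambda))\|\le C^K|\lambda|^2e^{\ell|\re\lambda|}\quad\mbox{for $|\lambda|\ge\lambda_*$}\,.
\end{equation}
\end{Lemma}
\zProof
Let $d\le1$ and $\ell=\tau/3$. Let $y$ be the solution of the heat equation which is steered from $f$ to zero in time $1/K$, and let $g$ be its control. Both are extended by zero and have $L^2$-norm at most $C^K\|f\|$. Their Laplace transforms are entire and $\hat y=D\hat g+A^{-1}(f-\zeta\hat y)$. So, $\cR_K(\zeta)f=\hat y(\zeta)$ is a right inverse of $\zeta-\Delta$ and
\[
\|\cR_K(\zeta)\|\le C^K(1+|\zeta|)e^{|\re\zeta|/K}\,.
\]
Cauchy's inequalities on $|\zeta|=K^2$ give the first estimate in~(\ref{eq:R}). The second one holds since $\psi$ is either $O(1)$ or $\lambda+O(1)$.

Let $d=2$ and let the wave equation be exactly controllable in time $2\ell<\tau$. To the function $1_{t>0}A^{-1/2}\sin(tA^{1/2})f$ we add a controlled wave which is at rest at time $-\ell$ and cancels its state at time $\ell$. The sum $y$ solves $y''=\Delta y+f\delta_0$ and is supported in $[-\ell,\ell]$. The $L^2$-norms of $y$ and of its control are at most $C\|f\|$. We define, independently of $K$,
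\[
\cR_K(\kappa^2)f=\int_{-\ell}^\ell\cosh(\kappa t)\,y(t)\ZD t\,.
\]
As above, this is a right inverse of $\kappa^2-\Delta$, with norm at most $C(1+|\kappa|^2)e^{\ell|\re\kappa|}$. Both estimates follow, since $\psi=\kappa^2$ with $\kappa=\lambda+O(1)$.\zdia

We fix $\ell<t_1<t_2<\tau-\ell$ with $t_2-t_1<1/\lambda_*$. The next lemma absorbs a source supported in $[t_1,t_2]$. The residual after time $\tau$ is small when the transform of the source vanishes to a high order at the zeros of $b$.

\begin{Lemma}\label{lem:close}
Let $K$ be large and let $0\le L\le2K$ be an integer. Let $G\in C^\infty(\mathbb R;H)$ be supported in $[t_1,t_2]$ and let $\hat G/b^L$ be entire. Then there is an exponentially bounded $w_G\in C([0,\infty);X)$ such that $(a-b\Delta)\hat w_G=\hat G$ and
\[
\|w_G\|_{C([0,T];X)}\le C^K\|G\|_{C^4}\,,\qquad\|w_G\|_{C([\tau,T];X)}\le C^KK^{-2L}\max_\cS\|\hat G\|\,.
\]
\end{Lemma}
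\zProof
Put $V=b^{-1}\cR_K(\psi)\hat G$, so that $(a-b\Delta)V=\hat G$. By~(\ref{eq:R}) and four integrations by parts in $\hat G$,
\[
\|V(\lambda)\|_X\le C^K\|G\|_{C^4}|\lambda|^{-2}\max\{1,e^{-\tau\re\lambda}\}\,,\qquad|\lambda|\ge\lambda_*\,.
\]
So, $V$ is the transform of a continuous function $w_G$ which satisfies the first estimate. For $t\ge\tau$ the inversion contour can be closed to the left, and
\[
w_G(t)=\sum_{j\ge0}\oint_\cS e^{\lambda t}\,\frac{a^j}{b^{j+1}}\,S_j\hat G\ZD\lambda\,.
\]
The integrands with $j<L$ are entire. The sum of the other terms is at most $C^K\sum_{j\ge L}(C/K^2)^j\max_\cS\|\hat G\|$.\zdia

\subsection{The construction of the control}

We denote by $\mathcal H_K$ the space of the functions $h$ such that $\Delta^kh\in X$ for $0\le k<K$ and $\Delta^Kh=0$. We put $\|h\|_{(K)}=\max_k\|\Delta^kh\|_X$. We also fix a union $\cO$ of disjoint closed discs inside $\cS$, centered at the zeros of $b$ and containing no zero of $a$.

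\begin{Theorem}\label{teo:steer}
Fix $\delta\in(0,1)$ and a polynomial $c$ with $\deg c<\deg a$. For large $K$ and for the datum $F=c(\lambda)h$, $h\in\mathcal H_K$, there is a control which vanishes on $(\tau,T)$ and satisfies
\[
\|u\|_{L^2(0,T;U)}\le C^KK^{(1+\delta)^2NK}\|h\|_{(K)}\,,\qquad\|v\|_{L^2(\tau,T;H)}\le C^KK^{-2(1+\delta)K}\|h\|_{(K)}\,.
\]
\end{Theorem}
\zProof
Let $\|h\|_{(K)}=1$ and $L=\lceil(1+\delta)K\rceil$. The strictly proper rational function
\[
V_0=\sum_{k=0}^{K-1}\frac{c\,b^k}{a^{k+1}}\,\Delta^kh
\]
satisfies $(a-b\Delta)V_0=ch$, and $\|V_0\|_X\le C^K$ on $\cS\cup\partial\cO$. It is the transform of $w_0(t)=\oint_\cS e^{\lambda t}V_0\ZD\lambda$. This function solves $a(\partial_t)w_0=b(\partial_t)\Delta w_0$, and each derivative of fixed order is bounded by $C^K$ in $C([0,T];X)$.

We choose a nonincreasing Gevrey function $\chi$, equal to $1$ for $t\le t_1$ and to $0$ for $t\ge t_2$, with $|\chi^{(j)}|\le C^jj^{(1+\delta)j}$ for $j\ge1$. Let $\vartheta=-\chi'$. Since $\vartheta\ge0$ and $t_2-t_1<1/\lambda_*$, we have $\re(e^{\lambda t_1}\hat\vartheta(\lambda))\ge e^{-1}\cos1$ for $|\lambda|\le\lambda_*$.

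Lemma~\ref{lem:herm} in the Appendix, applied to $(V_0-\widehat{\chi w_0})/\hat\vartheta$, gives an $X$-valued polynomial $\Pi$ with $\deg\Pi<NL$ and $|\Pi|\le C^K$. We put
\[
w_1=\chi w_0+\Pi(\partial_t)\vartheta\,,\qquad G=\big(a(\partial_t)-b(\partial_t)\Delta\big)(w_0-w_1)\,.
\]
By the choice of $\Pi$, the function $(V_0-\hat w_1)/b^L$ is holomorphic on $\cO$.

The difference $w_0-w_1$ is zero for $t\le t_1$ and equals $w_0$ for $t\ge t_2$. So, $G$ is supported in $[t_1,t_2]$ and
\[
\hat G=(a-b\Delta)(V_0-\hat w_1)=ch-(a-b\Delta)\hat w_1\,.
\]
It follows that $\hat G/b^L$ is entire and that $\max_\cS\|\hat G\|\le C^K$. Only the derivatives of $\chi$ of order at most $NL+N+6$ enter $w_1$ and the first four derivatives of $G$. Hence
\[
\|w_1\|_{C([0,T];X)}+\|G\|_{C^4}\le C^KK^{(1+\delta)^2NK}\,.
\]
The function $w=w_1+w_G$ satisfies $(a-b\Delta)\hat w=ch$, and $w=w_G$ on $[\tau,T]$. The result follows from Lemma~\ref{lem:close} and statement~3 of Lemma~\ref{lem:wp}.\zdia

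\section{The approximation of the low frequencies}\label{sec:approx}

Theorem~\ref{teo:steer} is useful only if the approximating functions come with a bound on all their iterated laplacians up to the boundary. The next result supplies this bound.

\begin{Theorem}\label{teo:approx}
There is $R^*=R^*(\Omega,\Gamma)<\infty$ with the following property. Fix $\varrho>R^*$. For large $K$ and for every $f=E_{2K/\varrho}f$ there is $h\in\mathcal H_K$ such that
\[
\|f-h\|_H\le e^{-\eta K}\|f\|\,,\qquad\|h\|_{(K)}\le C^KK^{2K}\|f\|\,.
\]
If $\Gamma=\partial\Omega$ we can take $R^*=R$.
\end{Theorem}
\zProof
Let $\|f\|=1$. For a general $\Gamma$ we use the coefficients $S_j$ obtained from the heat equation in the proof of Lemma~\ref{lem:R}. They satisfy $\|S_j\|\le C_0^KK^{-2j}$ with $C_0=C_0(\Omega,\Gamma)$. They also satisfy $\Delta S_0=-I$ and $\Delta S_j=S_{j-1}$. So,
\[
h=f+S_{K-1}\Delta^Kf
\]
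belongs to $\mathcal H_K$. Since $\|\Delta^kf\|\le(2K/\varrho)^{2k}$, we have $\|h\|_{(K)}\le C^KK^{2K}$ and $\|f-h\|\le CK^2(4C_0/\varrho^2)^K$. We can take $R^*=2\sqrt{C_0}$.

Now let $\Gamma=\partial\Omega$ and $\varrho>R$. Lemma~\ref{lem:obs} in the Appendix and~(\ref{eq:green}) give, for every $\phi\in H$,
\[
|\langle\phi,f\rangle|\le\|E_{2K/\varrho}\phi\|\le e^{-\eta K}\|\phi\|+C^KK^{2K}\sum_{k=1}^K\|D^*A^{1-k}\phi\|_U\,.
\]
By the Hahn--Banach theorem in $H\times U^K$, we can write $f=f_0+h$ with
\[
\|f_0\|\le e^{-\eta K}\,,\qquad h=\sum_{k=1}^KA^{1-k}Dg_k\,,\qquad\|g_k\|_U\le C^KK^{2K}\,.
\]
We have $-\Delta A^{-j}Dg=A^{1-j}Dg$ for $j\ge1$, and $\Delta Dg=0$. So $h\in\mathcal H_K$, and its norm has the required bound.\zdia

\section{The data on which the control has no effect}\label{sec:lower}

\subsection{A family of test functions}

\begin{Lemma}\label{lem:test}
Fix $0<\varrho<R$ and put $\omega=2K/\varrho$. For large $K$ there is $g_0\in\Dom A$, $\|g_0\|=1$, such that
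\[
\|(A-\omega^2)g_0\|\le CK^{4/3}
\]
and such that the functions $g_k=A^{-k}g_0$ satisfy
\begin{equation}\label{eq:gk}
\partial_\nu g_k=0\ \mbox{on $\Gamma$}\,,\qquad\|g_k\|\le(C/K^2)^k\qquad(1\le k\le K)\,.
\end{equation}
\end{Lemma}
\zProof
We use the following properties of the Bessel function $J_m$, $m=2K$, see~\cite[\S\S10.14, 10.19, 10.20]{NIST}:
\begin{itemize}
\item it is even, entire and of exponential type $1$;
\item $|J_m(x)|\le\min\{1,(|x|/2)^m/m!\}$ for real $x$;
\item $m^{1/3}J_m(m+x)$ tends to a positive constant as $m\to\infty$, uniformly for bounded $x$.
\end{itemize}
Fix $\varphi\in C_c^\infty(\Omega)$, $\|\varphi\|=1$, supported in the set where ${\rm dist}_\Omega(x,\Gamma)>\varrho$. Put $\varphi_K=e^{i\omega x_1}\varphi$. Then $\|(A-\omega^2)\varphi_K\|\le C\omega$, so that $\|(\sqrt A-\omega)\varphi_K\|\le C$. Hence at least one half of the spectral mass of $\varphi_K$ lies in a set $|\sqrt\mu-\omega|\le C$, and
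\[
\|J_m(\varrho\sqrt A)\varphi_K\|\ge\eta K^{-1/3}\,.
\]
We let $g_0$ be the function $J_m(\varrho\sqrt A)\varphi_K$ divided by its norm. The first estimate follows from $|J_m|\le1$. Moreover
\[
\|g_K\|\le CK^{1/3}\,\frac{(\varrho/2)^{2K}}{(2K)!}\le(C/K^2)^K\,,
\]
and H\"older's inequality for the spectral measure gives $\|g_k\|\le\|g_K\|^{k/K}$.

For $1\le k\le K$, the function $x^{-2k}J_m(\varrho x)$ is even, entire, of exponential type $\varrho$ and square integrable on $\mathbb R$. By the Paley--Wiener theorem, $g_k$ is a superposition of the waves $\cos(t\sqrt A)\varphi_K$ with $0\le t\le\varrho$. These vanish near $\Gamma$ by finite speed of propagation.\zdia

\subsection{The lower estimate of the residual motion}

\begin{Theorem}\label{teo:lower}
Fix $\delta\in(0,1)$ and let $g_0=g_0^{(K)}$ be as in Lemma~\ref{lem:test}. Along a sequence $K\to\infty$, let $v_K$ be solutions of~(\ref{eq:sys}), with arbitrary controls and with data $F_K$ whose coefficients are in $H$. Assume that, for a polynomial $c$,
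\[
|A^{-1}F_K|\le C\,,\qquad\langle A^{-1}F_K(\lambda),g_0\rangle\to c(\lambda)\,,\qquad\|v_K\|_{L^2(0,T;H)}\le K^{(N+2-\delta)K}\,.
\]
Then $\liminf\|v_K\|_{L^2(\tau,T;H)}\ge\|r_c\|_{L^2(\tau,T)}$.
\end{Theorem}
\zProof
Put $y_k(t)=\langle v_K(t),g_k\rangle$, extended by zero for $t<0$. After passing to a subsequence, we can assume that $\|v_K\|_{L^2(\tau,T;H)}$ converges to its lower limit, that this limit is finite and that $y_0$ converges weakly in $L^2(\tau,T)$ to a function $y$. Since $\|g_0\|=1$, it is sufficient to prove $y=r_c$.

\emph{A recurrence which does not contain the control.}
By~(\ref{eq:green}), (\ref{eq:sol}) and~(\ref{eq:gk}),
\begin{equation}\label{eq:rec}
a\hat y_k+b\hat y_{k-1}=\langle F_K,g_k\rangle=\langle A^{-1}F_K,g_{k-1}\rangle\,,\qquad1\le k\le K\,.
\end{equation}
In particular $a(\partial_t)y_1+b(\partial_t)y_0=0$ on $(\tau,T)$. Since $y_1\to0$ in $L^2(\tau,T)$, we get $b(\partial_t)y=0$. We extend $y$ to $\mathbb R$ as a solution of this equation.

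Let $\chi_1$ be smooth, equal to $1$ near $(-\infty,\tau]$ and to $0$ near $[T,\infty)$. The functions $Y_k=\widehat{\chi_1y_k}$ are entire and~(\ref{eq:rec}) gives
\[
e_k:=aY_k+bY_{k-1}=\langle A^{-1}F_K,g_{k-1}\rangle+\big([a(\partial_t),\chi_1]y_k+[b(\partial_t),\chi_1]y_{k-1}\big)^{\wedge}\,.
\]
The commutators have coefficients in $C_c^\infty(\tau,T)$. By integrating by parts and using~(\ref{eq:gk}) we get, for $|\lambda|\le\lambda_*$,
\begin{equation}\label{eq:ek}
|e_k|\le C(C/K^2)^{k-1}\,,\qquad e_1\to e_\infty:=c+\big([b(\partial_t),\chi_1]y\big)^\wedge\,.
\end{equation}
The definition of $e_k$ also gives the telescopic identity
\begin{equation}\label{eq:tele}
\sum_{k=1}^K(-\psi)^{k-1}\frac{e_k}b=Y_0-(-\psi)^KY_K\,.
\end{equation}

\emph{A contour integral of~(\ref{eq:tele}).}
Let $L=\lceil\delta K/(2N)\rceil$. Lemma~\ref{lem:herm} gives a polynomial $\Pi$ with $\deg\Pi<NL$ and $|\Pi|\le C^K$, such that $(\Pi a^{-K}-1)/b^L$ is holomorphic on $\cO$. Fix $t\in[\tau,T]$. We multiply~(\ref{eq:tele}) by $e^{\lambda t}\Pi a^{-K}$ and integrate on $\partial\cO$.

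On the right side, $Y_0$ contributes zero because the integrand is holomorphic on $\cO$. Up to the sign, the contribution of $Y_K$ is
\[
\oint_{\partial\cO}e^{\lambda t}\,\frac{\Pi\,Y_K}{b^K}\ZD\lambda=\oint_{|\lambda|=K}e^{\lambda t}\,\frac{\Pi\,Y_K}{b^K}\ZD\lambda\,.
\]
The zeros of $a$ do not obstruct this deformation, since $a^K$ has cancelled. On the circle $|\lambda|=K$ we have $|Y_K|\le C^K\|g_K\|\,\|v_K\|_{L^2(0,T;H)}$. So, the integral is at most
\[
C^K\,K^{NL}\,K^{-NK}\,K^{-2K}\,K^{(N+2-\delta)K}\le C^KK^{-\delta K/2}\to0\,.
\]

On the left side, the terms with $k>L$ contribute at most $C^KK^{-2L}\to0$, by~(\ref{eq:ek}). The term of index $k\le L$ has denominator $b^k$, so that in its integral we can replace $\Pi a^{-K}$ by $1$. After this replacement, (\ref{eq:ek}) shows that the terms with $2\le k\le L$ contribute $O(K^{-2})$. Only $k=1$ is left, and in the limit
\begin{equation}\label{eq:lim}
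\oint_{\partial\cO}e^{\lambda t}\,\frac{e_\infty}b\ZD\lambda=0\,.
\end{equation}

\emph{The identification of $y$.}
Since $b(\partial_t)y=0$, we have $[b(\partial_t),\chi_1]y=-b(\partial_t)((1-\chi_1)y)$. Taking transforms on $(0,\infty)$ we find
\[
\frac{e_\infty}b=\frac cb-\hat y+\widehat{\chi_1y}\,.
\]
The last addendum is entire, and $\hat y$ is a strictly proper rational function whose poles are zeros of $b$. So,~(\ref{eq:lim}) states that $r_c(t)-y(t)=0$.\zdia

\section{The asymptotics of the optimal cost}\label{sec:proof}

We now prove Theorem~\ref{teo:main}. We shall use the following fact: if $K\sim\kappa K_\epsilon$ with $\kappa>0$ fixed, then
\begin{equation}\label{eq:KlogK}
(N+2)K\log K\sim\kappa\log(1/\epsilon)\,.
\end{equation}
The lower bound allows every control in $L^2(0,T;U)$, while the upper bound uses controls which vanish on $(\tau,T)$. This proves also the last statement of the theorem.

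\subsection{The upper bound}

Fix $\kappa<1$ and $\varrho>R^*$, with $R^*$ as in Theorem~\ref{teo:approx}. Put $K=\lfloor\kappa K_\epsilon\rfloor$ and $\Lambda=2K/\varrho$. Choose $\delta\in(0,1)$ such that
\[
\kappa\left(2+(1+\delta)^2N\right)<N+2\,.
\]
Given $\|f\|\le1$, we split it into three spectral parts and we add the corresponding controls. All the estimates are uniform in $f$.

\paragraph{The frequencies $\sqrt\mu\le\Lambda$.}
The datum is $\sum_j\lambda^jF_j$, with $F_j=E_\Lambda F_j$ and $\|F_j\|\le C\Lambda^2$. We approximate each $F_j$ by $h_j\in\mathcal H_K$ as in Theorem~\ref{teo:approx}. We apply Theorem~\ref{teo:steer} to $\lambda^jh_j$ and we let $\lambda^j(F_j-h_j)$ evolve freely. By Lemma~\ref{lem:wp},
\[
\|v\|_{L^2(\tau,T;H)}\le C\Lambda^2\left(e^{-\eta K}+C^KK^{-2\delta K}\right)\,,\qquad\|u\|\le C^KK^{(2+(1+\delta)^2N)K}\,.
\]
By~(\ref{eq:KlogK}), $\epsilon\|u\|\le\epsilon^\eta$. So, both $\|v\|$ and $\epsilon\|u\|$ are $o(\Lambda^{-s})$.

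\paragraph{The frequencies $\sqrt\mu>\Lambda^\alpha$.}
We use no control. By~(\ref{eq:tail}), the contribution is $o(\Lambda^{-s})$ if the fixed exponent $\alpha>1$ is large enough.

\paragraph{The frequencies $\Lambda<\sqrt\mu\le\Lambda^\alpha$.}
We write the free evolution as $v^0+v^1$, according to statement~1 of Lemma~\ref{lem:wp}. Both addenda are smooth $\Dom A$-valued solutions of the equation. We leave $v^0$ unchanged. For $\theta\in\mathbb C^p$ we have, uniformly on $[\tau,T]$,
\[
\sum_i\theta_iz^0_{c_i(\cdot,\mu)}(t,\mu)=\mu^{-s/2}\Big(\sum_i\theta_ir_{c_i^\infty}(t)+o(1)|\theta|\Big)\,.
\]
By orthogonality of the eigenfunctions, $\|v^0\|_{L^2(\tau,T;H)}\le(\sigma+o(1))\Lambda^{-s}$.

To remove $v^1$ we use the cutoff $\chi$ of Sect.~\ref{sec:steer} and we put
\[
G=\big(a(\partial_t)-b(\partial_t)\Delta\big)\big((1-\chi)v^1\big)\,.
\]
On each eigenspace, $G$ is a linear combination of a fixed number of functions $e^{\lambda_jt}\chi^{(l)}(t)$, $l\ge1$. The coefficients are at most $C\mu^C$ times the norm of the component of $f$. Hence $\|G\|_{C^4}\le C\Lambda^C$. For $\lambda\in\cS$ we have $|\lambda-\lambda_j|\ge\sqrt\mu/2$, and $\re\lambda_j\le C$. Repeated integrations by parts show that $\max_\cS\|\hat G\|=O(\Lambda^{-k})$ for every $k$.

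We apply Lemma~\ref{lem:close} with $L=0$ and with one \emph{fixed} admissible value of the integer called $K$ there. The function $w=v^0+\chi v^1+w_G$ satisfies $(a-b\Delta)\hat w=F$, where $F$ is the datum of this spectral part, and $\gamma_0w=\gamma_0w_G$. Statement~3 of Lemma~\ref{lem:wp} gives a control with
\[
\|u\|\le C\Lambda^C\,,\qquad\|v\|_{L^2(\tau,T;H)}\le(\sigma+o(1))\Lambda^{-s}\,.
\]
Again $\epsilon\|u\|=o(\Lambda^{-s})$.

\medskip
By adding the three parts we get $\sqrt{W(\epsilon)}\le(\sigma+o(1))(\varrho/(2\kappa K_\epsilon))^s$. We let $\kappa\to1$ and $\varrho\to R^*$, and we obtain the last inequality in~(\ref{eq:main}).

\subsection{The lower bound}

Fix $\kappa>1$ and $0<\varrho<R$. Put $K=\lceil\kappa K_\epsilon\rceil$ and $\omega=2K/\varrho$. Let $g_0$ be as in Lemma~\ref{lem:test} and let $\tilde g$ be its projection on the eigenspaces with $|\mu-\omega^2|\le K^{3/2}$. Then $\|g_0-\tilde g\|\le CK^{-1/6}$.

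Let $\theta$ be a unit vector at which the maximum in the definition of $\sigma$ is attained. We choose $f_i=\theta_i\tilde g$, so that $\|f\|\le1$. Let $(u,v)$ be the optimal pair. Comparison with the zero control gives $\|u\|\le C/\epsilon$.

The solution $v_K=\omega^sv$ has the datum $F_K=\omega^s\sum_i\theta_ic_i(\lambda,A)\tilde g$. On the spectral support of $\tilde g$ we have $\mu/\omega^2\to1$ uniformly. So, Assumption~\ref{ass:data} gives
\[
|A^{-1}F_K|\le C\,,\qquad\langle A^{-1}F_K,g_0\rangle\to c=\sum_i\theta_ic_i^\infty\,.
\]
By Lemma~\ref{lem:wp} and~(\ref{eq:KlogK}), for a fixed small $\delta>0$ and for small $\epsilon$,
\[
\|v_K\|_{L^2(0,T;H)}\le CK^C/\epsilon\le K^{(N+2-\delta)K}\,.
\]
Theorem~\ref{teo:lower}, applied along any sequence $\epsilon\to0$, gives
\[
\liminf\omega^s\sqrt{W(\epsilon)}\ge\|r_c\|_{L^2(\tau,T)}=\sigma\,.
\]
We let $\kappa\to1$ and $\varrho\to R$. This completes the proof of Theorem~\ref{teo:main}.\zdia

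\subsection{The cost of approximate controllability}

To prove Corollary~\ref{cor:cost}, fix $\varrho>0$ and define $\epsilon$ by $\log(1/\epsilon)=\frac{N+2}2\varrho\Lambda\log\Lambda$. Then $K_\epsilon\sim\varrho\Lambda/2$.

If $\varrho>R^*$, (\ref{eq:main}) gives $\sqrt{W(\epsilon)}\le\sigma\Lambda^{-s}$ for large $\Lambda$. So, the optimal controls achieve the tolerance and $\mathcal C(\Lambda)\le\sigma\Lambda^{-s}/\epsilon$.

If $\varrho<R$, (\ref{eq:main}) gives $W(\epsilon)\ge(1+\eta)\sigma^2\Lambda^{-2s}$ for large $\Lambda$. On the other hand $W(\epsilon)\le\sigma^2\Lambda^{-2s}+\epsilon^2\mathcal C(\Lambda)^2$. So, $\mathcal C(\Lambda)\ge\sqrt\eta\,\sigma\Lambda^{-s}/\epsilon$. The corollary follows by taking logarithms.\zdia

\section{Comparison with previous results and final comments}\label{sec:comp}

The regulator problem for the wave equation with high internal damping is studied in~\cite{B} with controls of class $H^1$, and in~\cite{LPT,P25} with square integrable controls. These papers fix the weight of the control and derive the feedback synthesis. Theorem~\ref{teo:main} concerns the value which is achieved. It was suggested by two themes of~\cite{P25}: the description of the damping as a memory, and the question of how large the state of a system with memory has to be.

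The qualitative obstruction is well known. In one dimension, Rosier and Rouchon~\cite{RR} proved that the boundary controlled damped wave equation is approximately but not spectrally controllable. For heat equations with memory, lack of controllability to rest is proved in~\cite{IP}, and lack of null controllability in~\cite{GI,HP}. Null controllability can be recovered with moving controls~\cite{MRR,CRZ}.

The closest quantitative work we know is Micu's paper~\cite{M} on the linearized Benjamin--Bona--Mahony equation on an interval, whose spectrum also has a finite accumulation point. There, biorthogonal families are used to estimate the controls which act on finitely many modes, and exponents of the type $k\log k$ appear. Our result concerns the whole solution, holds in every dimension and identifies the constant when $\Gamma=\partial\Omega$.

For the heat and wave equations, the cost of approximate controllability is estimated in~\cite{FZ,LL1}. In the present notation those estimates are of the type $e^{C\Lambda}$. The constants in such exponential estimates need not be determined by the distance from the control region~\cite{LL2}. An exact constant is accessible here because factors $C^K$ are negligible in comparison with $K^{(N+2)K}$. In this quantity $K^{2K}$ is the price of approximating in space, and $K^{NK}$ is the price of matching about $K$ moments in time at each zero of $b$.

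Several tools are taken from other contexts. Lemma~\ref{lem:R} is a form of the transfer of controls between equations used by Russell~\cite{Ru} and Miller~\cite{Mi}. Series in powers of the laplacian with Gevrey cutoffs belong to the flatness method~\cite{LMR}. The use of finite speed of propagation in Lemma~\ref{lem:test} comes from~\cite{CGT}. Approximation by polyharmonic functions of growing order is studied by Kounchev~\cite{Ko}. Buoso and Freitas~\cite{BF} pointed to the inradius as the quantity which governs polyharmonic eigenvalues of large order. The auxiliary inequality we need, which has to account for the boundary traces, is proved directly in Lemma~\ref{lem:obs}.

\subsection{Extensions}

Three cases are not settled by this paper.
\begin{itemize}
\item When $\Gamma\ne\partial\Omega$ we prove~(\ref{eq:main}) with an unspecified $R^*$. We do not know whether the limit exists, or whether it is given by $R$.
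\item When $d=2$ and $\tau$ does not exceed the control time of the wave equation, our construction of the control does not apply.
\item We treat rational memory only. The factor $N+2$ suggests that kernels with infinitely many relaxation times obey a slower law, but we do not prove this.
\end{itemize}

\appendix
\section{Ancillary results and postponed proofs}

\subsection{Interpolation at the zeros of $b$}

\begin{Lemma}\label{lem:herm}
Let $\Phi$ be holomorphic near $\cO$, with values in a Banach space, and let $L\ge1$. There is a polynomial $\Pi$ of degree less than $NL$ such that $(\Phi-\Pi)/b^L$ is holomorphic on $\cO$ and $|\Pi|\le C^L\max_{\partial\cO}\|\Phi\|$.
\end{Lemma}
\zProof
We use Hermite's formula
\[
\Pi(\lambda)=\oint_{\partial\cO}\frac{b(z)^L-b(\lambda)^L}{z-\lambda}\,\frac{\Phi(z)}{b(z)^L}\ZD z\,.
\]
By Cauchy's formula, $\Phi-\Pi$ is $b^L$ times a holomorphic function in the interior of $\cO$. On $|\lambda|=2\lambda_*$ we have $\|\Pi(\lambda)\|\le C^L\max_{\partial\cO}\|\Phi\|$, and Cauchy's inequalities bound the coefficients.\zdia

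\subsection{The inequality used in Theorem~\ref{teo:approx}}

Let $\cF g(\xi)=\int e^{-ix\cdot\xi}g(x)\ZD x$. For $m=2K$ and $\varrho_1>0$ we put
\[
\tau_k=\prod_{j=0}^{k-1}(m^2-4j^2)\,,\qquad q(\mu)=\sum_{k=0}^K\frac{\tau_k}{(\varrho_1^2\mu)^k}\,,\qquad Q_0(\xi)=|\xi|^mq(|\xi|^2)\,.
\]
Note that $0<\tau_k\le m^{2k}$ for $0\le k\le K$, and that $Q_0$ is a polynomial.

\begin{Lemma}\label{lem:cheb}
Let $g\in C_c^\infty(\mathbb R^n)$. Assume that every point of $\mathbb R^n$ is within distance $\varrho_1$ of a point outside the support of $g$. Then
\[
\|Q_0(-i\nabla)g\|_{L^\infty}\le\varrho_1\int|\xi|^{m+1}|\cF g(\xi)|\ZD\xi\,.
\]
\end{Lemma}
\zProof
Let $P(r)=(-1)^KT_m(r/\varrho_1)$, where $T_m$ is the Chebyshev polynomial. Then $|P|\le1$ on $[-\varrho_1,\varrho_1]$. The differential equation of $T_m$ gives $P^{(2k)}(0)=(-1)^k\tau_k\varrho_1^{-2k}$. For $\omega>0$ we define
\[
Q(r,\omega)=\sum_{j=0}^mi^jP^{(j)}(r)\,\omega^{m-j}\,.
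\]
Then $Q(0,|\xi|)=Q_0(\xi)$ and, by a telescopic cancellation,
\[
\partial_r\left(e^{ir\omega}Q(r,\omega)\right)=i\omega^{m+1}e^{ir\omega}P(r)\,.
\]
For $|x|\le\varrho_1$ we put $Q_x(\xi)=Q(x\cdot\xi/|\xi|,|\xi|)$. The polynomial $P^{(j)}$ has degree and parity $m-j$. So, $Q_x$ is a combination of terms $(x\cdot\xi)^l|\xi|^{m-j-l}$ with $m-j-l$ even and nonnegative: it is a \emph{polynomial} in $\xi$. We integrate the previous identity from $0$ to $x\cdot\xi/|\xi|$ and we get
\[
\left|e^{ix\cdot\xi}Q_x(\xi)-Q_0(\xi)\right|\le\varrho_1|\xi|^{m+1}\,.
\]
Given $y\in\mathbb R^n$, choose $x$ so that $y+x$ is outside the support of $g$. Then $(Q_x(-i\nabla)g)(y+x)=0$, and Fourier inversion gives the stated bound at $y$.\zdia

\begin{Lemma}\label{lem:obs}
Let $R$ be the inradius of $\Omega$ and fix $\varrho>R$. For large $K$ and every $\phi\in H$,
\[
\|E_{2K/\varrho}\phi\|\le e^{-\eta K}\|\phi\|+C^KK^{2K}B\,,\qquad B=\max_{1\le k\le K}\|\partial_\nu A^{-k}\phi\|_{L^2(\partial\Omega)}\,.
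\]
\end{Lemma}
\zProof
Fix $\varrho_1\in(R,\varrho)$. If $\sqrt\mu>m/\varrho_1$ then $q(\mu)\le K+1$. If $\sqrt\mu\le m/\varrho$ then, for $0\le k\le K$,
\[
q(\mu)\ge\left[\left(1-\frac{k^2}{K^2}\right)\frac{\varrho^2}{\varrho_1^2}\right]^k.
\]
We take for $k$ the integer part of a small fixed fraction of $K$, and we obtain $q(\mu)\ge e^{3\eta K}$ for these $\mu$. This value of $\eta$ is kept for the rest of the proof.

\emph{A mollifier.}
Let $\Theta_0\ge0$ be an even smooth function of integral $1$, supported in the unit ball. For a small fixed $\delta>0$ we define $\Theta$ by $\cF\Theta(\xi)=[\cF\Theta_0(\delta\xi/m)]^m$. It is a nonnegative function of integral $1$, supported in $|x|\le\delta$. We have
\[
1-|\xi|^2/2\le\cF\Theta_0(\xi)\,,\qquad|\cF\Theta_0(\xi)|\le\min\{1,C(1+|\xi|)^{-2}\}\,.
\]
Hence, if $\delta$ is small enough and $K$ is large,
\begin{equation}\label{eq:moll}
\begin{array}{c}
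\cF\Theta(\xi)\ge e^{-\eta K}\ \mbox{for $|\xi|\le2m/R$}\,,\qquad\big\||\xi|\,\cF\Theta\big\|_{L^2}\le Cm^{1+n/2}\,,\\[2mm]
\displaystyle\int(m+|\xi|)^{m+1}|\cF\Theta|\ZD\xi\le C^KK^{2K}\,.
\end{array}
\end{equation}
We also require $\delta\le R$, $R+2\delta\le\varrho_1$, and that $z+2\delta\nu(z)$ has distance $2\delta$ from $\Omega$ for every $z\in\partial\Omega$. The last condition holds for small $\delta$ since the boundary is smooth. Then every point of $\mathbb R^n$ is within distance $\varrho_1$ of a point whose distance from $\Omega$ exceeds $\delta$.

\emph{The boundary terms.}
Let $\phi_k=A^{-k}\phi$ and $\Phi=q(A)\phi=\sum_k\tau_k\varrho_1^{-2k}\phi_k$, all extended by zero to $\mathbb R^n$. Green's formula gives $-\Delta\phi_k=\phi_{k-1}+\partial_\nu\phi_k\ZD S$ in $\mathbb R^n$. So,
\[
\big||\xi|^2\cF\phi_k-\cF\phi_{k-1}\big|\le CB\,,\qquad1\le k\le K\,.
\]
By iteration, $\big||\xi|^{m-2k}\cF\phi_K-\cF\phi_k\big|\le CKB(1+|\xi|)^{m-2k}$ for $0\le k\le K$. Since $\tau_k\le m^{2k}$,
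\begin{equation}\label{eq:bdry}
\left|Q_0\,\cF\phi_K-\cF\Phi\right|+\big||\xi|^m\cF\phi_K-\cF\phi\big|\le C^KB\,(m+|\xi|)^m\,.
\end{equation}
Lemma~\ref{lem:cheb} applies to $g=\Theta*\phi_K$. By~(\ref{eq:moll}), (\ref{eq:bdry}) and the Cauchy--Schwarz inequality,
\begin{align*}
\|\Theta*\Phi\|_{L^\infty}&\le\varrho_1\int|\xi|^{m+1}|\cF\Theta|\,|\cF\phi_K|\ZD\xi+C^KK^{2K}B\\
&\le Cm^{1+n/2}\|\phi\|+C^KK^{2K}B\,.
\end{align*}
The support of $\Theta*\Phi$ lies in a fixed bounded set, so the same bound holds in $L^2$.

\emph{The removal of the mollifier.}
Let $\Phi_1=E_{m/\varrho_1}\Phi$. The bounds on $q$ give
\[
\|\Phi-\Phi_1\|\le(K+1)\|\phi\|\,,\qquad\|\Phi_1\|\ge e^{3\eta K}\|E_{m/\varrho}\phi\|\,.
\]
We have $\Phi_1\in H^1_0(\Omega)$ and $\|\nabla\Phi_1\|\le(m/R)\|\Phi_1\|$. So, at least three quarters of the integral of $|\cF\Phi_1|^2$ comes from $|\xi|\le2m/R$. By~(\ref{eq:moll}), $\|\Theta*\Phi_1\|\ge\frac12e^{-\eta K}\|\Phi_1\|$. Therefore
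\begin{align*}
\tfrac12e^{2\eta K}\|E_{m/\varrho}\phi\|&\le\|\Theta*\Phi\|+(K+1)\|\phi\|\\
&\le Cm^{1+n/2}\|\phi\|+C^KK^{2K}B\,,
\end{align*}
and the lemma follows for large $K$.\zdia

\begin{thebibliography}{99}
\bibitem{B} F. Bucci, A Dirichlet boundary control problem for the strongly damped wave equation, SIAM J. Control Optim. 30 (1992).
\bibitem{BF} D. Buoso, P. Freitas, Sharp inequalities and asymptotics for polyharmonic eigenvalues, arXiv:2506.12791.
\bibitem{CRZ} F.W. Chaves-Silva, L. Rosier, E. Zuazua, Null controllability of a system of viscoelasticity with a moving control, J. Math. Pures Appl. 101 (2014).
\bibitem{CGT} J. Cheeger, M. Gromov, M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, J. Differential Geom. 17 (1982).
\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, The cost of approximate controllability for heat equations: the linear case, Adv. Differential Equations 5 (2000).
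\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov, \emph{Controllability of evolution equations,} Seoul National University, 1996.
\bibitem{GI} S. Guerrero, O.Yu. Imanuvilov, Remarks on non controllability of the heat equation with memory, ESAIM Control Optim. Calc. Var. 19 (2013).
\bibitem{HP} A. Halanay, L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, J. Math. Anal. Appl. 425 (2015).
\bibitem{IP} S. Ivanov, L. Pandolfi, Heat equation with memory: lack of controllability to rest, J. Math. Anal. Appl. 355 (2009).
\bibitem{K} V. Komornik, \emph{Exact controllability and stabilization. The multiplier method,} Masson and Wiley, 1994.
\bibitem{Ko} O. Kounchev, Harmonicity modulus and applications to the approximation by polyharmonic functions, arXiv:1005.4970.
\bibitem{LMR} B. Laroche, P. Martin, P. Rouchon, Motion planning for the heat equation, Internat. J. Robust Nonlinear Control 10 (2000).
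\bibitem{LLT} I. Lasiecka, J.-L. Lions, R. Triggiani, Non homogeneous boundary value problems for second order hyperbolic operators, J. Math. Pures Appl. 65 (1986).
\bibitem{LPT} I. Lasiecka, L. Pandolfi, R. Triggiani, A singular control approach to highly damped second-order abstract equations and applications, Appl. Math. Optim. 36 (1997).
\bibitem{LL1} C. Laurent, M. L\'eautaud, Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves, J. Eur. Math. Soc. 21 (2019).
\bibitem{LL2} C. Laurent, M. L\'eautaud, Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller, Anal. PDE 14 (2021).
\bibitem{MRR} P. Martin, L. Rosier, P. Rouchon, Null controllability of the structurally damped wave equation with moving control, SIAM J. Control Optim. 51 (2013).
\bibitem{M} S. Micu, On the controllability of the linearized Benjamin--Bona--Mahony equation, SIAM J. Control Optim. 39 (2001).
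\bibitem{Mi} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, J. Differential Equations 204 (2004).
\bibitem{NIST} F.W.J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions,} Cambridge University Press, 2010.
\bibitem{P25} L. Pandolfi, The regulator problem for the wave equation with high internal damping controlled on the boundary: a new look via systems with memory, arXiv:2505.12401.
\bibitem{RR} L. Rosier, P. Rouchon, On the controllability of a wave equation with structural damping, Int. J. Tomogr. Stat. 5 (2007).
\bibitem{Ru} D.L. Russell, A unified boundary controllability theory for hyperbolic and parabolic partial differential equations, Stud. Appl. Math. 52 (1973).
\end{thebibliography}

\end{document}
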